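# Funnel Sections of Continuous ODEs with and without Extra Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinary differential equation with a merely continuous right-hand side can have many solutions through one initial point. Their positions at a later time form a *funnel section*. Kneser proved in 1923 that this set is a continuum, and Pugh asked in 1975 which continua occur. We show that, for $m\ge 6$, a nonempty compact subset of $\mathbb R^m$ is a funnel section if and only if it is a continuous image of a cell-like compactum. In lower dimensions the same criterion holds once the set is padded with zeros up to dimension six. Six is optimal: the criterion fails in dimensions three, four and five, and $\mathbb R^3$ contains two homeomorphic continua of which only one is a funnel section. We also prove that every locally connected planar continuum is a planar funnel section, which settles the question of Pugh and Wu about Jordan curves.

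## 1 Introduction

A *field* on $\mathbb R^m$ is a bounded continuous map $f:[0,1]\times\mathbb R^m\to\mathbb R^m$. By Peano's theorem, the equation $\dot x=f(t,x)$ has at least one solution through each initial point. Its transition from time 0 to time 1 is the set-valued map

$$R_f(x_0)=\{x(1):\ \dot x=f(t,x),\ x(0)=x_0\}.$$

An *$m$-funnel section* is a set of the form $R_f(x_0)\subset\mathbb R^m$. For Lipschitz $f$ it is a single point. For continuous $f$ it is a continuum, that is, a nonempty compact connected set [Kne23]. The *funnel problem* [Pug75] asks which continua arise.

### 1.1 The Funnel Problem

**Obstructions.** Aronszajn [Aro42] showed that the space of all solutions through one point is, in present terminology, cell-like. Every funnel section is therefore a continuous image of a cell-like compactum. Pugh [Pug75] found a continuum that is not a funnel section, namely a spiral together with its limit circle. Rogers [Rog77] obtained restrictions from shape theory.

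**Constructions.** Pugh realized smooth connected polyhedra, and continua whose complement is diffeomorphic to that of a point. Pugh and Wu [PW12] realized planar Jordan curves that satisfy a piercing condition, and realized locally connected continua after raising the dimension of the equation. They left open whether every Jordan curve is a 2-funnel section. More generally, they asked whether being a funnel section is a topological property or depends on the embedding. To our knowledge, no characterization was available in any dimension above one.

### 1.2 Our Contribution

Our starting point is an idea of Zhang, Gao, Unterman and Arodz [ZGUA19] concerning Neural ODEs. Trajectories that would cross in $\mathbb R^p$ can be kept apart after the state is padded with zeros to $\mathbb R^{2p}$. Their velocities then define a vector field, which is extended to the whole space.

We show that, for the funnel problem, it suffices to transport *two-dimensional* complexes in this way, whatever the dimension of the target. This requires $2\cdot2+2=6$ dimensions, and gives a converse to Aronszajn's obstruction (Theorem 7). In dimensions three, four and five, linking of trajectories is a further obstruction (Theorem 3). The general question of Pugh and Wu thus has two answers: the property is topological in dimension six and above, and depends on the embedding in dimension three (Corollary 4). Theorem 8 answers their question about Jordan curves.

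We do not obtain a full description of the unpadded funnel sections in dimensions two to five.

## 2 Background on Solution Sets, Fields, and Continua

### 2.1 Solution Sets

The *future* of $(t,x)$ is the set of values at time 1 of the solutions through $(t,x)$. By the Arzelà–Ascoli theorem, solutions with initial data in a compact set form a compact set. This remains true for a uniformly bounded family of fields depending continuously on a compact parameter. In particular, futures are compact and upper semicontinuous in $(t,x)$.

A nonempty compact metric space is *cell-like* if every map from it to a finite polyhedron is null-homotopic. We use the following standard facts; see [MS82] for shape theory.

- Cell-like spaces are connected and acyclic in Čech cohomology. Their inverse limits are cell-like.
- If $A$ is a closed contractible subset of a compactum $X$, then $X$ is cell-like if and only if $X/A$ is.
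- The solutions of a field through a given $(t,x)$, on $[t,1]$, form a cell-like space [Aro42].
- A surjection of compacta with cell-like fibers induces isomorphisms in Čech cohomology (Vietoris–Begle).

Homology always means Čech homology with rational coefficients. On compact pairs it is exact and dual to rational Čech cohomology. All norms of maps are supremum norms.

### 2.2 Combining Fields

Reversing time replaces $R_f$ by the inverse relation. After a smooth change of time we may assume that $f$ vanishes near $t=0$ and $t=1$, at the cost of doubling its norm. Fields can then be run one after another, and their relations compose.

We can also run infinitely many fields $f_k$ when $\sum\|f_k\|<\infty$. Give them durations $\tau_k$ with $\sum\tau_k=1$ and $\|f_k\|/\tau_k\to0$, and set the field to zero at $t=1$. The endpoints of solutions are the limits of sequences satisfying $x_{k+1}\in R_{f_k}(x_k)$.

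**Lemma 1.** *Let $f$ have compact spatial support in a bounded convex open set $U$. There is a field with the same relation, compact support in $U$, and norm at most $6\operatorname{diam}U$. It is smooth if $f$ is.*

*Proof.* Assume $0\in U$. Let $\Omega\subset U$ be compact and convex, containing $0$ and the support. Choose a smooth cutoff $0\le\chi\le1$, supported in $U$ and equal to one on $\Omega$. For small $\lambda>0$, put $l(t)=1-(1-\lambda)t$ and

$$\sigma(t,x)=-(1-\lambda)\,\chi(x/l(t))\,x/l(t).$$

This field has norm at most $\operatorname{diam}U$, and its time-one map is $x\mapsto\lambda x$ on $\Omega$. Run $\sigma$, then $\lambda f(t,x/\lambda)$, then the reverse of $\sigma$. ∎

Call $A$ *smoothly cellular* if $A=\bigcap D_k$ for smooth closed $m$-balls with $D_{k+1}\subset\operatorname{int}D_k$. The next lemma is a form of Pugh's construction [Pug75].

**Lemma 2.** *Let $A=\bigcap D_k$ be smoothly cellular, with $D_1$ inside a bounded convex open set $U$. There is a field, compactly supported in $U$ and smooth for $t<1$, whose time-one map has $A$ as one fiber and single points as its other fibers. In particular, $A$ is a funnel section.*

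*Proof.* By the disc theorem, any two smooth closed $m$-balls in a connected open set are related by a compactly supported isotopy. First move $D_1$, within $U$, onto a round ball of radius at most $1/2$.

Suppose that the image of $D_k$ is a round ball of radius at most $2^{-k}$. Within its interior, move the image of $D_{k+1}$ onto a concentric ball of half the radius. By Lemma 1, this needs a field of norm $O(2^{-k})$.

Run all these fields. The set $A$ goes to one point, while points outside $D_k$ stop moving after stage $k$. Reversing time gives the last assertion. ∎

### 2.3 Knaster's Continuum

Knaster's buckethandle $B$ can be placed in the interior of $\Pi=[0,9]\times[0,1]$ so that

$$B\cap([1,8]\times[0,1])=[1,8]\times Z$$

for a Cantor set $Z$. We call these horizontal segments *strands*, and call the arc components of $B$ *leaves*. We use the following classical properties; see [Nad92] for background.

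- $B$ is arc-like and does not separate the plane.
- There are uncountably many leaves, and each is dense. All but one are injective continuous images of $\mathbb R$. We always choose leaves of this kind.
- Every proper subcontinuum is a point or a compact interval in a leaf.
- An arc $a$ containing the strand $z$, in such a leaf, lies in a *box* $a\times Z'\subset B$ of parallel arcs. Here $Z'$ is any sufficiently small clopen neighborhood of $z$. The frontier of the box in $B$ consists of its two ends.

We also need Read's theorem [Rea74]: if a continuum maps onto an arc-like continuum, then every subcontinuum of the target is the image of a subcontinuum of the source.

## 3 Realization of Continua by Continuous ODEs

### 3.1 In Dimensions Three to Five, Linking Limits the Funnel Sections

**Theorem 3.** *For each $m\in\{3,4,5\}$, there is a continuum $K\subset\mathbb R^m$ that is a continuous image of a cell-like compactum but is not an $m$-funnel section.*

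*Proof.* We lay $B$ across itself so that it touches itself at one point, with infinitely many linked pieces accumulating there.

**The construction.** In a closed ball of radius $1/4$ about a unit vector of $\mathbb R^{m-2}$, choose disjoint sets as follows.

| $m$ | $S_0$ | $S_1$ |
|---|---|---|
| 3 | the point $1$ | the point $3/4$ |
| 4 | a round circle | its center |
| 5 | a round circle | a round circle linking it once |

Put $i_\nu=1+\dim S_\nu$, so that $i_0+i_1=m-1$. Let $c_\nu$ be the center of $S_\nu$. If $S_\nu$ is a circle, write it as $c_\nu+J_\nu\{|w|=r_\nu\}$ with a real linear isometry $J_\nu:\mathbb C\to\mathbb R^{m-2}$.

Let $\iota:\Pi\to\mathbb R^2\setminus\{0\}$ be a smooth immersion as a ribbon with one self-crossing, whose loop goes once around the origin. It is injective except that it lays the squares $\Pi_0=[2,3]\times[0,1]$ and $\Pi_1=[6,7]\times[0,1]$ isometrically on one square, with their strands at right angles.

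Choose strands $z_0,z_1$ in different leaves. Let $q_\nu\in\Pi_\nu$ be the points on these strands with $\iota(q_0)=\iota(q_1)$. Partition $Z\setminus\{z_\nu\}$ into nonempty compact open sets $Z_{\nu,n}$, $n\ge1$, converging to $z_\nu$. Pick $z_{\nu,n}\in Z_{\nu,n}$ so that all the chosen strands lie in distinct leaves. The *packet* $(\nu,n)$ is the part of $B\cap\Pi_\nu$ on the strands in $Z_{\nu,n}$.

Choose a continuous $h:B\to\mathbb R^{m-2}$ equal to $2^{-n}c_\nu$ on packet $(\nu,n)$. It vanishes on the strand $z_\nu$ within $\Pi_\nu$.

Fix a small $\eta>0$. For each $\alpha=(\nu,n)$ such that $S_\nu$ is a circle, let $E_\alpha$ be the arc that starts at the left end of strand $z_{\nu,n}$, traverses it, and continues through $n$ further strands. Choose a continuous $\rho_\alpha:B\to[0,2^{-n}]$ such that

- on $E_\alpha$, it vanishes exactly at the initial point;
- on packet $\alpha$, it equals $2^{-n}r_\nu$;
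- on the rest of $B\cap(\Pi_0\cup\Pi_1)$, it equals $\eta2^{-n}|h|$.

Put $\theta_\alpha(b)=1/\operatorname{dist}(b,E_\alpha)$. Let $C$ be the compact space of all $(b,(w_\alpha))$, with $b\in B$ and $w_\alpha\in\mathbb C$, satisfying

$$|w_\alpha|=\rho_\alpha(b),\qquad w_\alpha=\rho_\alpha(b)e^{\mathrm i\theta_\alpha(b)}\quad\text{if }b\notin E_\alpha.$$

Let $\beta:C\to B$ be the projection. For $m=3$ we simply have $C=B$. Otherwise each $E_\alpha$ is replaced by a disc, and the continuation of its leaf spirals onto the boundary of that disc.

The space $C$ is cell-like. Indeed, keep only finitely many coordinates $w_\alpha$. Collapsing the corresponding discs gives the same space as collapsing the corresponding arcs in $B$. Each finite stage is thus cell-like, and $C$ is their inverse limit.

Define

$$e(b,w)=\Big(\iota(b),\ h(b)+\sum_{\nu,n}J_\nu w_{\nu,n}\Big),\qquad K=e(C).$$

Over packet $(\nu,n)$, the second component is within $O(\eta2^{-n})$ of $2^{-n}S_\nu$. For small $\eta$ these neighborhoods are pairwise disjoint and avoid zero. Hence $e$ identifies only the two points over $q_0$ and $q_1$, which we again call $q_0,q_1$.

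The universal cover of $M=(\mathbb R^2\setminus\{0\})\times\mathbb R^{m-2}$ is $\widetilde M\cong\mathbb R^m$. Regard $C$ as embedded there by a lift of $e$, and let $T$ be the deck generator with $Tq_1=q_0$. The preimage of $K$ is the chain

$$\widehat K=\bigcup_{k\in\mathbb Z}T^kC.$$

Consecutive copies meet in one point, and other copies are disjoint. Consequently, every subcontinuum of $\widehat K$ meets each copy in a connected set.

Suppose now that $K=R_f(x_0)$.

**Step 1: the last large future.** Call $L\subset K$ *full* if $\beta(e^{-1}L)=B$. The states $(t,x)$ that are reachable from $(0,x_0)$ and have full future form a nonempty compact set. Choose one, $(t_*,x_*)$, with maximal time. Then $t_*<1$. Let $\mathcal S$ be the cell-like space of solutions from this state.

By upper semicontinuity, there are $t_1\in(t_*,1)$ and a closed ball $D$ such that

- $F=\{x(t_1):x\in\mathcal S\}$ lies in the interior of $D$;
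- all futures of $\{t_1\}\times D$ lie in $M$.

No point of $\{t_1\}\times F$ has full future.

Let $f_s$ be the spatial mollification of $f$ at scale $s$, with $f_0=f$. For small $s_0$, consider the pairs $(s,x)$ where $s\in[0,s_0]$ and $x$ solves $f_s$ on $[t_1,1]$ starting in $D$. All their endpoints lie in $M$. This compact space maps onto $[0,s_0]\times D$ with cell-like fibers. Its first integral cohomology therefore vanishes, so the endpoint map lifts to a map $g$ into $\widetilde M$.

For closed $A\subset D$, let $\mathcal U(A)$ be the solutions with $s=0$ that start in $A$, and put $R(A)=g(\mathcal U(A))$. By restricting solutions to $[t_1,1]$, we also regard $g$ as defined on $\mathcal S$. Maximality of $t_*$ gives:

$$\text{for }x\in F,\text{ the set }\beta(R(x)\cap C)\text{ is empty, a point, or an arc.}\tag{1}$$

The continuum $g(\mathcal S)$ meets finitely many copies of $C$, and $B$ is not a finite union of arcs. After changing the lift, we may thus assume that $\beta(g(\mathcal S)\cap C)=B$. Compose $g$ with the retraction $\widehat K\to C$ that collapses the two remaining halves of the chain. This gives $G:\mathcal S\to C$ with $\beta G$ onto.

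**Step 2: vanishing of linking numbers.** If $A,A'\subset D$ are closed and $R(A)\cap TR(A')=\emptyset$, we claim that

$$\operatorname{lk}(g_*\zeta,\ T_*g_*\zeta')=0\tag{2}$$

for all $\zeta\in H_{i_0}(\mathcal U(A))$ and $\zeta'\in H_{i_1}(\mathcal U(A'))$.

By compactness, the two endpoint sets remain disjoint when $s$ is allowed to range over a sufficiently short interval $[0,\sigma]$. By Vietoris–Begle, within these enlarged solution spaces both classes are homologous to classes at $s=\sigma$. There the flow is injective, so its lift $\Phi:D\to\widetilde M$ satisfies $\Phi(D)\cap T\Phi(D)=\emptyset$. The two classes then lie in disjoint contractible sets, which proves (2).

**Step 3: a finite-dimensional space of boundaries.** We work along the leaf of $q_0$, over which $\beta$ is injective. On its two half-leaves choose points $y^-,y^+$, beyond the left and right ends of strand $z_0$ respectively, such that no $R(x)$ with $x\in F$ contains both $q_0$ and one of them.

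Such points exist. Otherwise (1) and compactness of $F$ would give a single $R(x)$ containing an entire half-leaf, contrary to (1).

Put $F^\pm=\{x\in F:y^\pm\in R(x)\}$. The sets $R(F^\pm)$ are continua in the respective half-leaves and avoid $q_0$. Hence they are arcs or points.

Take coordinates at the crossing in which $q_0=0$ and the central strands of $C$ and $TC$ are the first two axes. Fix a small $l>0$. In each half-leaf take an arc that avoids $q_0$ and contains both $R(F^\pm)$ and $(\pm l,0,0)$. These arcs are graphs over planar arcs, so they have arbitrarily small closed ball neighborhoods. Choose disjoint such balls $V^-,V^+$ that avoid $TC$, and put $V=V^-\cup V^+$. Finally, choose a compact polyhedral neighborhood $N\subset D$ of $F^-\cup F^+$ with $R(N)\subset V$.

For large $n$, let $a_n$ be the arc through strand $z_{0,n}$ in a box about $[y^-,y^+]$. Put

$$\Delta_n=\beta^{-1}(a_n),\qquad \Gamma_n=\beta^{-1}(\partial a_n),\qquad F_n=\{x\in F:R(x)\cap\Delta_n\ne\emptyset\}.$$

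The sets $\Gamma_n$ converge to $\{y^-,y^+\}$. For large $n$, every solution in $G^{-1}\Gamma_n$ therefore passes through $N$ at time $t_1$. Also, by (1), the compact set $R(F_n)$ lies in $C$ over the leaf of $a_n$. In particular it avoids $TC$.

**Step 4: each $\Delta_n$ is covered essentially.** If $i_0=1$, then $\Delta_n$ is an arc. If $i_0=2$ and $n$ is large, it is a disc with an arc attached at its center. In that case $\Gamma_n$ consists of the boundary circle and the free end of the attached arc. Either way, $H_{i_0}(\Delta_n,\Gamma_n)=\mathbb Q$. We claim that its fundamental class is the image of some

$$\zeta_n\in H_{i_0}(G^{-1}\Delta_n,\ G^{-1}\Gamma_n).$$

By duality, it suffices to show that the relative cohomology generator has nonzero pullback.

For $i_0=1$, a zero pullback would give a locally constant function on $G^{-1}\Delta_n$ with different constant values over the two ends. This is impossible, since Read's theorem provides a subcontinuum mapping onto $a_n$.

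For $i_0=2$, put $\alpha=(0,n)$ and suppose that the pullback is zero. Then, for some integer $k\ge1$, there is a circle-valued map on $G^{-1}\Delta_n$ that equals $(w_\alpha/|w_\alpha|)^k$ over the boundary circle and equals $1$ over the free end.

Prolong $a_n$ slightly beyond the far end of $E_\alpha$, keeping $\rho_\alpha>0$ on the added part. Since the circle is a neighborhood retract, our map extends over the preimage of a sufficiently thin box about the prolonged arc. We can take it equal to $1$ at the rear end and to $(w_\alpha/|w_\alpha|)^k$ over the added part of the box.

At the front end it is $e^{\mathrm ik\theta_\alpha}$, with $\theta_\alpha$ finite and continuous. Extend the real boundary values $0$ and $k\theta_\alpha$ over $B$ by Tietze's theorem, and exponentiate outside the box. We obtain a circle-valued map on all of $\mathcal S$.

Since $\mathcal S$ is cell-like, this map has a continuous, hence bounded, argument. But by Read's theorem, each arc just beyond $E_\alpha$ is the image of a subcontinuum of $\mathcal S$. On that subcontinuum the argument is $k\theta_\alpha\circ\beta G$ plus a constant. Its oscillation tends to infinity as one end of the arc approaches $E_\alpha$. This contradiction proves the claim.

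**Step 5: the contradiction.** Fix a large $n_0$. The boundaries of the $\zeta_n$, $n\ge n_0$, map into the finite-dimensional space

$$H_{i_0-1}(\mathcal U(N))\cong H_{i_0-1}(N).$$

Hence the finitely supported rational sequences $(\lambda_n)_{n\ge n_0}$ with $\sum\lambda_n\partial\zeta_n=0$ in this space form a subspace of finite codimension. For such a sequence, put $A=N\cup\bigcup_{\lambda_n\ne0}F_n$. Exactness gives a class $\zeta\in H_{i_0}(\mathcal U(A))$ with relative class $\sum\lambda_n\zeta_n$.

Since $H_{i_0}(V)=0$, the class $g_*\zeta$ in $R(A)\cup V$ is represented by $\sum\lambda_n[\Delta_n]$, closed up inside $V$. If $i_0=1$, then $\sum\lambda_n=0$, because $V^-$ and $V^+$ are disjoint.

Repeat Steps 3 and 4 at $q_1$, and translate by $T$. Choose the resulting two balls $V'$ disjoint from $C$ and from $V$. We obtain classes $\zeta'$ for all sequences $(\mu_n)$ in another subspace of finite codimension. Equation (2) applies to each pair $\zeta,\zeta'$.

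We now compute the same linking number directly. For large $n$, all of $\Delta_n$ lies in $V$ except for its part over $[-l,l]$ at the crossing. Straighten that part linearly to $[-l,l]\times\{0\}\times2^{-n}S_0$. Straighten the other family to $\{0\}\times[-l,l]\times2^{-n}S_1$.

The two families stay disjoint, since their last coordinates remain in the disjoint neighborhoods chosen earlier. For large $n_0$, each also avoids the other's balls and keeps its ends in its own. Put

$$\xi=\sum\lambda_n[2^{-n}S_0],\qquad \xi'=\sum\mu_n[2^{-n}S_1],$$

and choose a chain $\Xi$ near $0\in\mathbb R^{m-2}$ with boundary $\xi$. Up to a boundary in $V$, the first cycle bounds $\pm[-l,l]\times\{0\}\times\Xi$. The linking number is thus the intersection number $\pm\Xi\cdot\xi'$. Up to sign, this equals

$$\sum_{n\le n'}\lambda_n\mu_{n'}\quad(m=3),\qquad\qquad \sum_n\lambda_n\mu_n\quad(m=4,5).$$

Both bilinear forms have infinite rank. Neither can vanish on a product of subspaces of finite codimension, contradicting (2). ∎

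**Corollary 4.** *There are homeomorphic continua in $\mathbb R^3$ of which exactly one is a 3-funnel section.*

*Proof.* Repeat the construction for $m=3$ with $S_1=\{-3/4\}$. Choose $h\ge0$ where the first coordinate of $\Pi$ is at most 4, $h=0$ where it lies in $[4,5]$, and $h\le0$ beyond that. Both the resulting $K'$ and the set $K$ above are homeomorphic to $B/(q_0\sim q_1)$.

Let $\chi$ be $1$ to the left of this middle band, $-1$ to its right, and linear across it. Put $H=\chi\cdot(1+\sqrt{|h|})^2$ and $C'=\{(\iota(b),H(b)):b\in B\}$. The two passages now have heights at least $1$ and at most $-1$.

The set $C'$ is smoothly cellular. To see this, take smooth discs decreasing to $B$, thicken over them the graphs of increasingly close smooth approximations of $H$, and round the corners. By Lemma 2, $C'$ is a funnel section.

Now run $\dot y=-2\operatorname{sgn}(y)\sqrt{|y|}$ in the third coordinate, truncated for large $|y|$. Its solutions are unique forward in time, and its time-one map sends $H(b)$ to $h(b)$. Thus $K'$ is a funnel section. ∎

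### 3.2 In Six or More Dimensions, Only Aronszajn's Obstruction Remains

A *tower* for a compact set $K\subset\mathbb R^m$ consists of finite polyhedra $P_k$ and continuous maps $\phi_k:P_{k+1}\to P_k$ and $g_k:P_k\to\mathbb R^m$ such that

$$\|g_k\phi_k-g_{k+1}\|<2^{-k},\qquad d_H(g_k(P_k),K)<2^{-k}.\tag{3}$$

Here $d_H$ is the Hausdorff distance. We first reduce the dimension of a tower by alternating two classical operations: passing to skeleta, and passing to 2-connected covers.

**Lemma 5.** *Suppose that $K$ is a continuous image of an inverse limit of simply connected finite polyhedra. Then $K$ has a tower with $\dim P_k\le2$ and every $\phi_k$ null-homotopic.*

*Proof.* Extend the given surjection to $g:\prod P_k\to\mathbb R^m$ by Tietze's theorem. Embed $P_k$ in the product using the bonding maps for the earlier coordinates and fixed base points for the later ones. These copies converge to the inverse limit, and for $l>k$ the bonding map $P_l\to P_k$ preserves the first $k$ coordinates. Restricting $g$ and passing to a subsequence gives a tower.

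We may replace all terms after any given index by their 2-skeleta in sufficiently fine triangulations. Indeed, a map from a 2-complex can be pushed into the 2-skeleton of its target, moving each point within one simplex. The strict inequalities (3) survive, as does simple connectivity. Apply this first to every term.

For a simply connected finite 2-complex $P$, we have $\pi_2(P)\cong H_2(P;\mathbb Z)\cong\mathbb Z^r$. Let $\tau:\widehat P\to P$ be the principal $r$-torus bundle whose Chern classes form a basis of $H^2(P;\mathbb Z)$. Its total space is a finite polyhedron, being a piecewise linear pullback of a product of Hopf bundles. The connecting map $\pi_2(P)\to\pi_1(\mathbb T^r)$ is an isomorphism, so $\widehat P$ is 2-connected.

Fix $j$, and replace $(P_k,g_k)$ by $(\widehat P_k,g_k\tau_k)$ for every $k>j$. For these $k$, the map $\phi_k\tau_{k+1}$ lifts to $\widehat P_k$, because principal torus bundles over $\widehat P_{k+1}$ are trivial. Use these lifts as bonding maps, and use $\phi_j\tau_{j+1}$ at index $j$. Since each $\tau_k$ is onto, (3) is unchanged.

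Now replace the terms after $j$ by fine 2-skeleta. All terms are again simply connected and at most two-dimensional. The new $\phi_j$ factors through the inclusion of a 2-complex into the 2-connected space $\widehat P_{j+1}$, so it is null-homotopic.

Perform this operation for $j=1,2,\dots$. Later rounds leave $P_1,\dots,P_{j+1}$ and $\phi_1,\dots,\phi_j$ unchanged. The stabilized terms form the required tower. ∎

The next lemma is the construction by non-crossing trajectories from [ZGUA19], with general position supplying the room.

**Lemma 6.** *Let $P$ be a finite polyhedron of dimension at most $d$, let $m\ge2d+2$, and let $w_0,w_1:P\to\mathbb R^m$ be continuous with $\|w_0-w_1\|<\delta$. For every $\eta>0$ there are a piecewise linear embedding $u_0$ and a smooth compactly supported field of norm less than $\delta$, with time-one map $H$, such that*

$$\|u_0-w_0\|<\eta,\qquad \|Hu_0-w_1\|<\eta.$$

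*Proof.* Approximate $w_0,w_1$ closely by maps $u_0,u_1$ that are linear on a fine triangulation, and put $u_t=(1-t)u_0+tu_1$.

The vertex configurations containing at most $2d+2$ affinely dependent points form an algebraic set of codimension at least $m-2d\ge2$. A generic segment avoids this set. We may therefore assume that every $u_t$ is an embedding.

Each $u_t$ is bi-Lipschitz, and $u_t-u_{t'}$ has Lipschitz constant $O(|t-t'|)$. By compactness, $(t,z)\mapsto(t,u_t(z))$ is bi-Lipschitz. Hence

$$v(t,u_t(z))=u_1(z)-u_0(z)$$

defines a Lipschitz function on the union of the trajectories. Extend it by Kirszbraun's theorem, project its values onto the ball of radius $\|u_1-u_0\|<\delta$, and cut it off away from the trajectories. Its flow sends $u_0$ to $u_1$. By Grönwall's inequality, a sufficiently close smooth approximation has the stated property. ∎

We also use an engulfing lemma of Penrose, Whitehead and Zeeman [PWZ61]: if $m\ge2d+2$, a compact $d$-dimensional subpolyhedron that is null-homotopic in an open set $O\subset\mathbb R^m$ lies in the interior of a piecewise linear $m$-ball in $O$. Taking a smooth regular neighborhood of that ball gives a smooth ball [Hir62].

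**Theorem 7.** *For a nonempty compact set $K\subset\mathbb R^p$, the following are equivalent.*

1. *$K$ is homeomorphic to a funnel section in some dimension.*
2. *$K$ is a continuous image of a cell-like compactum.*
3. *$K$ is a continuous image of an inverse limit of simply connected finite polyhedra.*
4. *$K\times\{0^{(m-p)}\}$ is an $m$-funnel section for every $m\ge\max(p,6)$.*

*In (4), the field can be chosen smooth for $0<t<1$.*

*Proof.* Clearly (4) implies (1), and (1) implies (2) by Aronszajn's theorem.

For (2)$\Rightarrow$(3), write the cell-like compactum as an inverse limit of finite polyhedra. After passing to a subsequence, every bonding map is null-homotopic and hence factors through a cone. These cones form an inverse sequence with the same limit.

Assume (3), regard $K$ as a subset of $\mathbb R^m$, and take the tower from Lemma 5. We construct smooth balls $D_k$, diffeomorphisms $\Psi_k$ of $\mathbb R^m$, and maps $j_k:P_k\to\operatorname{int}D_k$ such that

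$$\|\Psi_kj_k-g_k\|<2^{-k}.$$

Start with $\Psi_1=\mathrm{id}$, $j_1=g_1$, and a large ball $D_1$. Given stage $k$, the open set

$$O_k=\Psi_k(\operatorname{int}D_k)\cap\{x:\operatorname{dist}(x,K)<2^{1-k}\}$$

contains $\Psi_kj_k(P_k)$. The map $w_0=\Psi_kj_k\phi_k$ is therefore null-homotopic in $O_k$, and $\|w_0-g_{k+1}\|<2^{1-k}$.

Apply Lemma 6 with $d=2$, $w_1=g_{k+1}$, and $\eta<2^{-k-1}$ so small that $u_0$ is still null-homotopic in $O_k$. We obtain a smooth field $f_k$ of norm less than $2^{1-k}$, with time-one map $H_k$. Engulf $u_0(P_{k+1})$ in the interior of a smooth ball $D'\subset O_k$, and put

$$D_{k+1}=\Psi_k^{-1}(D'),\qquad j_{k+1}=\Psi_k^{-1}u_0,\qquad \Psi_{k+1}=H_k\Psi_k.$$

This completes the induction, and $D_{k+1}\subset\operatorname{int}D_k$.

Running the fields $f_k$ in succession gives a field whose time-one map is the uniform limit $\Psi=\lim\Psi_k$. Let $A=\bigcap D_k$. Since $\Psi_k(A)\subset O_k$, we have $\Psi(A)\subset K$.

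Conversely, given $y\in K$, choose $x_k\in j_k(P_k)$ with $|\Psi_k(x_k)-y|<2^{1-k}$. Any accumulation point of $(x_k)$ lies in $A$ and is sent to $y$ by $\Psi$. Thus $\Psi(A)=K$.

Finally, expand one point to $A$ by Lemma 2, and then run the fields $f_k$. The funnel section is $K$, and the field is smooth for $0<t<1$. ∎

For $p\ge6$ no padding is needed. In these dimensions the funnel sections are therefore closed under arbitrary re-embeddings and continuous images.

The same argument with $d=1$, and without the reduction in Lemma 5, realizes continuous images of inverse limits of trees whenever $m\ge4$. One additional zero coordinate is thus enough to realize the three-dimensional example of Theorem 3.

## 4 Locally Connected Planar Continua Need No Extra Dimensions

**Theorem 8.** *Every locally connected continuum $K\subset\mathbb R^2$ is a 2-funnel section. In particular, this holds for every Jordan curve.*

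*Proof.* A planar arc $A$ is smoothly cellular, by the Riemann mapping theorem applied to its complement in the sphere. Run the collapse of Lemma 2 and then its reverse. The resulting relation is

$$x\mapsto A\quad(x\in A),\qquad x\mapsto\{x\}\quad(x\notin A).$$

We call this *inserting* $A$. It adds $A$ to any reachable set that meets $A$ and changes nothing else. It can be supported in any open square containing $A$. A Jordan curve is already obtained by inserting two arcs.

In general, $K$ is arcwise connected, and sufficiently close points are joined in $K$ by arcs of any prescribed small diameter [Nad92]. Choose finite sets $X_1\subset X_2\subset\cdots$ with dense union in $K$, such that each new point of $X_{k+1}$ is joined to $X_k$ by an arc in $K$ of diameter at most $2^{-k}$. Start at a point of $X_1$, and insert finitely many arcs in $K$ to reach all of $X_1$.

At stage $k$, insert the arcs joining $X_{k+1}$ to $X_k$. To keep the field small, use three square grids of side $4\cdot2^{-k}$, shifted diagonally by thirds of a side. An arc of diameter at most $2^{-k}$ meets the vertical lines of at most one grid and the horizontal lines of at most one grid. It can therefore be assigned to an open square of one of the grids.

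In each square, concatenate the assigned insertions and apply Lemma 1. Treat the squares of one grid simultaneously, and the three grids in succession. Stage $k$ then has norm $O(2^{-k})$, so all stages can be run in finite time.

Every stage maps $K$ into $K$ and allows each point to return to itself. The final funnel section is consequently a subset of $K$ that contains every $X_k$. Being compact, it equals $K$. ∎

## References

[Aro42] N. Aronszajn. Le correspondant topologique de l'unicité dans la théorie des équations différentielles. *Annals of Mathematics* 43, 1942.

[Hir62] M. W. Hirsch. Smooth regular neighborhoods. *Annals of Mathematics* 76, 1962.

[Kne23] H. Kneser. Über die Lösungen eines Systems gewöhnlicher Differentialgleichungen, das der Lipschitzschen Bedingung nicht genügt. *Sitzungsberichte der Preussischen Akademie der Wissenschaften*, 1923.

[MS82] S. Mardešić and J. Segal. *Shape Theory*. North-Holland, 1982.

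[Nad92] S. B. Nadler, Jr. *Continuum Theory: An Introduction*. Marcel Dekker, 1992.

[Pug75] C. C. Pugh. Funnel sections. *Journal of Differential Equations* 19, 1975.

[PW12] C. Pugh and C. Wu. Jordan curves and funnel sections. *Journal of Differential Equations* 253, 2012.

[PWZ61] R. Penrose, J. H. C. Whitehead and E. C. Zeeman. Imbedding of manifolds in Euclidean space. *Annals of Mathematics* 73, 1961.

[Rea74] D. R. Read. Confluent and related mappings. *Colloquium Mathematicum* 29, 1974.

[Rog77] J. T. Rogers, Jr. The shape of a cross-section of the solution funnel of an ordinary differential equation. *Illinois Journal of Mathematics* 21, 1977.

[ZGUA19] H. Zhang, X. Gao, J. Unterman and T. Arodz. Approximation capabilities of Neural ODEs and invertible residual networks. arXiv:1907.12998, 2019.
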